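# The Gap Between Wasserstein and Value-Aware Loss Under Expansive Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-aware model learning (VAML) scores a model by its worst error over a class of value functions. Asadi et al. (2018) identified this loss with the Wasserstein metric for MDPs with Lipschitz rewards and $K$-Lipschitz transitions, provided that $\gamma K<1$. We ask whether the loss remains a Wasserstein distance when $\gamma K>1$, allowing any ground metric and any constant factor. The answer depends on the backup operator and on the number $A$ of actions. On an $n$-point grid in a cube, equivalence holds if and only if the operator is max or $\epsilon$-greedy and $A\ge n^{\Omega(1)}$. For these operators, the best distortion lies between two positive powers of $2+\log n/\log(2A)$. For mean and mellowmax it lies between two positive powers of $\log n$, however many actions there are. On the interval, for $K\ge\gamma^{-4}$, we determine the power: it is $\log(1/\gamma)/\log K$.

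## 1 Introduction

A planner uses a learned model only to compute expectations of value functions. Farahmand et al. (2017) therefore proposed to measure model error through those expectations. Asadi, Cater, Misra and Littman (2018) observed that the resulting loss has the form of the Kantorovich–Rubinstein dual. They proved that Generalized Value Iteration (GVI) returns a Lipschitz function when $\gamma K<1$, remarked that any desired Lipschitz function can be attained, and concluded that VAML is equivalent to Wasserstein. This connection continues to motivate Wasserstein model losses (Zhu et al., 2026).

The condition $\gamma K<1$ is restrictive: at $\gamma=0.99$ it allows about one percent of expansion per step. Beyond it, value functions are Hölder continuous, with critical exponent $\alpha=\log(1/\gamma)/\log K$ (Bernstein & Shimkin, 2010; Maran et al., 2023; Harder & Peitz, 2024). These results bound VAML by the Wasserstein distance with cost $|x-y|^\alpha$, and examples show that the exponent is sharp for pairs of states. Equivalence asks for much more. Value functions must be able to imitate a Hölder function at all locations and all scales at once. To our knowledge, this has not been studied.

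We show that they can do so exactly when the planner maximizes over polynomially many actions. Otherwise no ground metric, hand-designed or learned, reproduces the loss up to a constant. The operators that Asadi et al. treat alike thus split into two groups. We also show that the failure is mild, since the cost $|x-y|^\alpha$ is always correct up to a factor $O((\log n)^\alpha)$.

Our construction uses the ultrametric subsets of Mendel & Naor (2007). Our lower bound builds on the principle that Lipschitz paths are nearly straight at most scales (Dorronsoro, 1985; Jones, 1990). It also uses mutual-information bounds on selection bias (Russo & Zou, 2016; Xu & Raginsky, 2017) and their chained form (A. R. Asadi, Abbe & Verdú, 2018).

## 2 Background

### 2.1 MDPs

The state space is $\mathcal S=[0,1]^m$ with the Euclidean distance. We call an MDP *admissible* if it has finitely many actions and, for every action $a$,
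$$|R(x,a)-R(y,a)|\le|x-y|,\qquad W\big(T(\cdot|x,a),T(\cdot|y,a)\big)\le K|x-y|,$$
where $W$ is the usual 1-Wasserstein metric. GVI (Littman & Szepesvári, 1996) converges to the solution of
$$Q(x,a)=R(x,a)+\gamma\int v\,dT(\cdot|x,a),\qquad v(x)=f\big(Q(x,\cdot)\big).$$
We consider the non-expansions $f$ listed by Asadi et al.:

- the *greedy* operators $\epsilon\,\mathrm{mean}+(1-\epsilon)\max$ with $0\le\epsilon<1$, which include max;
- mean;
- mellowmax, $\beta^{-1}\log\mathrm{mean}_a\,e^{\beta Q(x,a)}$, with $\beta>0$.

Unless stated otherwise, $0<\gamma<1$ and $\gamma K>1$, so that
$$\alpha:=\frac{\log(1/\gamma)}{\log K}\in(0,1).$$
Positive constants $c,C$ may change from line to line. They depend only on $m,\gamma,K,\epsilon,\beta$.

### 2.2 Hölder Continuity

We include a proof of the known regularity bound, in the form we need.

**Lemma 1.** *In an admissible MDP, $v$ and all $Q(\cdot,a)$ are $\alpha$-Hölder with constant $C$.*

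*Proof.* The function $\omega(t)=\sum_{i\ge0}\gamma^i\min(K^it,\sqrt m)$ is concave and nondecreasing. It satisfies $\omega(t)=t+\gamma\omega(Kt)$ for $t\le\sqrt m$. By optimal coupling, Jensen's inequality and non-expansion, a GVI update preserves the modulus of continuity $\omega$. Start GVI from zero. Splitting the sum where $K^it$ reaches $\sqrt m$ gives $\omega(t)\le Ct^\alpha$. ∎

We use three published results.

- **Extension** (Whitney; see Johnson et al., 1986). A Lipschitz map from a subset of $\mathbb R^m$ to a Banach space extends to $\mathbb R^m$, with its constant multiplied by at most $C_m$. Real-valued Lipschitz or Hölder functions extend with no loss.
- **Covering** (Kolmogorov & Tikhomirov, 1959). For $0<\eta\le1$, the functions on $\mathcal S$ that vanish at $0$ and have $\alpha$-Hölder constant $C$ have a uniform $\eta^\alpha$-net of size $\exp(C'\eta^{-m})$.
- **Ultrametric subsets** (Mendel & Naor, 2007). For $0<\eta<1$, every $n$-point metric space $(M,d)$ has a subset of size at least $n^{1-\eta}$ carrying an ultrametric between $d$ and $(128/\eta)d$.

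### 2.3 Distance Between Distributions

For a metric $\rho$ and a signed measure $\sigma$ of total mass zero, let
$$W_\rho(\sigma)=\sup\Big\{\int u\,d\sigma:\ |u(x)-u(y)|\le\rho(x,y)\Big\}.$$
By duality, $W_\rho(\mu-\nu)$ is the Wasserstein distance with ground metric $\rho$. We write $W_\alpha$ when $\rho=|x-y|^\alpha$.

We denote Shannon entropy by $\mathrm{Ent}$ and mutual information by $\mathrm{MI}$. The next lemma is a variant of the bound of Russo & Zou.

**Lemma 2.** *Let $s$ be uniform on $\{\pm1\}^M$, and let $y\in\mathbb R^M$ be a function of a discrete random variable $V$. For $0<\kappa\le1/2$ and $q=1/(1-\kappa)$,*
$$\frac{\mathbb E\langle s,y\rangle}{M}\le2\Big(\frac{\mathrm{MI}(s;V)}M\Big)^{\kappa}\Big(\frac{\mathbb E\|y\|_q^q}M\Big)^{1/q}.$$

*Proof.* We have $\cosh t\le e^{|t|^q}$. So for $\lambda>0$, the quantity $\exp(\lambda\langle s,y\rangle-\lambda^q\|y\|_q^q)$ has mean at most one under the product of the marginal laws. The Donsker–Varadhan inequality gives $\lambda\mathbb E\langle s,y\rangle\le\mathrm{MI}(s;V)+\lambda^q\mathbb E\|y\|_q^q$. Optimize over $\lambda$. ∎

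## 3 Distortion of the VAML Loss

Fix $f$ and $A\in\{1,2,\dots,\infty\}$. Let $\mathcal F$ be the set of value functions of admissible MDPs with at most $A$ actions. The VAML loss is
$$L(T,\widehat T)(x,a)=D\big(T(\cdot|x,a)-\widehat T(\cdot|x,a)\big)^2,\qquad D(\sigma):=\sup_{v\in\mathcal F}\Big|\int v\,d\sigma\Big|.$$

When $\gamma K<1$ we have $W\le D\le W/(1-\gamma K)$. The upper bound is due to Asadi et al., and the lower bound follows by sending every state to one fixed state. Their identity $D=W/(1-\gamma K)$ fails for this class once $1<K<1/\gamma$, because values at opposite corners differ by at most $\sqrt m/(1-\gamma)$. We therefore study equivalence up to constants.

Let $G=\mathcal S\cap2^{-J}\mathbb Z^m$ with $J\ge1$, and let $n=|G|$, so that $\log n\asymp J$.

**Definition 1.** The *distortion* $\Delta$ is the infimum of those $t$ for which some metric $\rho$ on $G$ satisfies $D(\sigma)\le W_\rho(\sigma)\le tD(\sigma)$ for all zero-mass $\sigma$ on $G$.

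Distortion has a direct meaning for model selection. Given $\rho$, take measures that maximize and minimize $W_\rho/D$. Scale them to have nearly the same small $W_\rho$-norm, and add each to a uniform true next-state distribution on $G$. This gives two models, of which $W_\rho$ prefers the one whose VAML loss is larger by a factor of almost $\Delta^2$ or more.

Our bounds on $\Delta$ are in terms of
$$N:=2+\frac{\log n}{\log(2A_*)},\qquad A_*:=\begin{cases}A&\text{for greedy operators,}\\1&\text{for mean and mellowmax.}\end{cases}$$

## 4 Realizing Hölder Functions by Generalized Value Iteration

The plan is to write a function into the digits of the next state, and to let expanding dynamics read the digits out as rewards. Fix a power of two $p$ such that $b:=K^p\ge3$. Then $\gamma^p=b^{-\alpha}$.

**Definition 2.** A *code* is a function $\phi=\sum_{j\ge1}b^{-j\alpha}d_j$ whose digits $d_j:\mathcal S\to[-1,1]$ satisfy
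$$\sum_jb^{-j}|d_j(x)-d_j(y)|\le|x-y|.\tag{1}$$

Codes form a convex symmetric set.

**Lemma 3.** *Codes are $\alpha$-Hölder with constant $C$. If digits $d_j:E\to[-1,1]$ on $E\subseteq\mathcal S$ satisfy (1) with right side $M|x-y|$, where $M\ge1$, then $cM^{-\alpha}\sum_jb^{-j\alpha}d_j$ agrees on $E$ with a code.*

*Proof.* Let $t=|x-y|$. The terms with $b^{-j}\le t$ contribute at most $Ct^\alpha$ to $|\phi(x)-\phi(y)|$. By (1), the others contribute at most $t^{\alpha-1}t$.

For the second claim, extend $(d_j)_j$ as a map into weighted $\ell_1$, and clip each coordinate to $[-1,1]$. Prepend $l$ zero digits, where $l$ is minimal with $b^l\ge C_mM$. This restores (1) and multiplies the function by $b^{-l\alpha}\ge cM^{-\alpha}$. Scale down if necessary. ∎

**Lemma 4.** *Let $u$ have $\alpha$-Hölder constant one, with $u(0)=0$.*

1. *For nonempty $E\subseteq\mathcal S$, the function $c\,\mathrm{dist}(\cdot,E)^\alpha$ is a code.*
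2. *The function $cJ^{-\alpha}u$ agrees on $G$ with a code.*
3. *If $E\subseteq G$ has an ultrametric $\rho$ with $|x-y|\le\rho(x,y)\le M|x-y|$, where $M\ge1$, then $cM^{-\alpha}u$ agrees on $E$ with a code.*

*Proof.* For 1, put $t=\mathrm{dist}(x,E)/\sqrt m$, and let $t_j$ be $t$ clipped to $[b^{-j},b^{1-j}]$. Then $t^\alpha=\sum_{j\ge1}(t_j^\alpha-b^{-j\alpha})$. The digit $d_j=b^{(j-1)\alpha}(t_j^\alpha-b^{-j\alpha})$ lies in $[0,1]$. As a function of $t$, it has slope at most $b^j$ on the $j$th interval and zero elsewhere. So (1) holds.

For 2 and 3 we construct $u_j$ with $|u_j-u|\le b^{-j\alpha}$. We then set $u_0=0$ and $d_j=cb^{j\alpha}(u_j-u_{j-1})$, and apply Lemma 3.

For 2, take $u_j(x)=\min_{y\in G}\{u(y)+b^{j(1-\alpha)}|x-y|\}$ on $G$. Each $d_j$ is $b^j$-Lipschitz, and $u_j=u$ for $j\ge J$. The left side of (1) is therefore at most $J|x-y|$.

For 3, the closed $\rho$-balls of radius $b^{-j}$ partition $E$. On each ball, let $u_j$ be the value of $u$ at one chosen point. Then $d_j(x)=d_j(y)$ whenever $b^{-j}\ge\rho(x,y)$. The left side of (1) is therefore at most $3\rho(x,y)\le3M|x-y|$. ∎

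**Lemma 5** (Realization Lemma). *Every code $\phi$ satisfies $|\int\phi\,d\sigma|\le CD(\sigma)$. For greedy operators, so does every maximum of finitely many, and at most $A$, codes.*

*Proof.* Identify $t\in[0,1]$ with the state $(t,0,\dots,0)$. We first build the dynamics that read digits, using an adding machine as a clock.

For $0\le i<p$ with binary digits $i_0,i_1,\dots$, put $o_i=\sum_li_l\nu^{l+1}$. If $i$ and $i'$ first differ in digit $l$, then
$$\frac{1-2\nu}{1-\nu}\,\nu^{l+1}\le|o_i-o_{i'}|\le\frac{\nu^{l+1}}{1-\nu}.$$
Adding one modulo $p$ to both indices preserves $l$. So for small $\nu>0$ the points lie in $[0,1/16]$, and $o_i\mapsto o_{i+1\bmod p}$ has Lipschitz constant at most $1/(1-2\nu)<K$.

For $\zeta\in\{0,1\}^{\mathbb N}$, define $[i,\zeta]=o_i+\lambda K^i\sum_{j\ge1}\zeta_jb^{-j}$ and
$$\tau[i,\zeta]=[i+1,\zeta]\quad(i<p-1),\qquad\tau[p-1,\zeta]=[0,(\zeta_2,\zeta_3,\dots)].$$
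Since $b\ge3$, shifting $\zeta$ expands distances between the sums $\sum\zeta_jb^{-j}$ by at most $b$. Hence $\tau$ is $K$-Lipschitz on each of the $p$ clusters. For small $\lambda>0$, the clusters are disjoint subsets of $[0,1/8]$ and $\tau$ is $K$-Lipschitz on their union. Set $\tau=0$ on $[1/4,1]$, and extend it to a $K$-Lipschitz map $[0,1]\to[0,1/8]$.

Let $r[0,\zeta]=\lambda'\zeta_1$, and let $r=0$ on the other clusters. For small $\lambda'>0$ this extends to a 1-Lipschitz function on $[0,1]$. The discounted return $h_0(t)=\sum_{i\ge0}\gamma^ir(\tau^it)$ satisfies
$$h_0[0,\zeta]=\lambda'b^\alpha\sum_j\zeta_jb^{-j\alpha}.$$

Now assign to each action $a$ a code $\phi_a$ with digits $d^a_j$. Let $\mu^a_x$ be the law of $[0,\zeta]$ when the bits $\zeta_j$ are independent with means $(1+d_j^a(x))/2$. Coupling bit by bit gives $W(\mu_x^a,\mu_y^a)\le\lambda|x-y|$. Let $\chi(x)$ be $2x_1-1/2$ clipped to $[0,1]$, and set
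$$R(x,a)=r(x_1),\qquad T(\cdot|x,a)=(1-\chi(x))\,\delta_{\tau(x_1)}+\chi(x)\,\mu_x^a.$$
This kernel is $K$-Lipschitz on $\{x_1\le1/4\}$ and $(1/4+\lambda)$-Lipschitz on $\{x_1\ge1/4\}$. So the MDP is admissible.

The segment $[0,1/8]$ is invariant and all actions agree there, so $v=h_0$ on it. Consequently
$$Q(x,a)=v_0(x)+c\,\chi(x)\phi_a(x),$$
where $v_0$ and $c$ do not depend on the codes.

Taking all $\phi_a=0$, and then all $\phi_a=\phi$, shows that $v_0$ and $v_0+c\chi\phi$ belong to $\mathcal F$. Hence $|\int\chi\phi\,d\sigma|\le CD(\sigma)$. For greedy operators, $\mathcal F$ also contains
$$v_0+c\chi\big(\epsilon\,\mathrm{mean}_a\phi_a+(1-\epsilon)\max_a\phi_a\big).$$
A mean of codes is a code, so the same bound holds for $\chi\max_a\phi_a$. Reflecting the construction through $x_1=1/2$ replaces $\chi$ by $1-\chi$. Add the two bounds. ∎

Lemmas 4 and 5 give $D(\delta_x-\delta_y)\ge c|x-y|^\alpha$. So any $\rho$ with $D\le W_\rho$ has $W_\rho\ge cW_\alpha$. Since $D\le CW_\alpha$ by Lemma 1, we obtain
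$$\Delta\asymp\sup_{\sigma\text{ on }G}\frac{W_\alpha(\sigma)}{D(\sigma)}.\tag{2}$$
Thus $|x-y|^\alpha$ is, up to a constant, the best ground metric.

> **Theorem 1.** For every operator and every $A$, we have $\Delta\le C(\log n)^\alpha$. For greedy operators with $A\ge\log^2n$, we have $\Delta\le CN^\alpha$. In all cases, $\Delta\le C(N\log N)^\alpha$.

*Proof.* The first bound follows from (2), part 2 of Lemma 4, and Lemma 5.

For the second, let $\eta=\min\{1/2,\ \log A/(2\log n)\}$. Following Mendel & Naor, remove ultrametric subsets from $G$ one after another. Each removal takes at least a fraction $n^{-\eta}$ of the remaining points. So $G$ is covered by at most $\lceil n^\eta\log n\rceil\le A$ sets $E_a$, each with ultrametric distortion at most $M=128/\eta\le CN$.

Given $u$ as in Lemma 4, let $\phi_a$ be a code equal to $cM^{-\alpha}u$ on $E_a$. The difference of these two functions has Hölder constant $C$. Therefore
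$$\psi_a:=\phi_a-C\,\mathrm{dist}(\cdot,E_a)^\alpha\le cM^{-\alpha}u,$$
with equality on $E_a$. So $\max_a\psi_a=cM^{-\alpha}u$ on $G$. By convexity, a fixed positive multiple of each $\psi_a$ is a code. Lemma 5 now gives $W_\alpha\le CM^\alpha D$ on $G$.

In the remaining cases $A_*<\log^2n$. This implies $\log n\le CN\log N$, and the first bound applies. ∎

## 5 Separation Between VAML and Wasserstein

We now bound $\Delta$ from below, with exponent
$$\theta:=\begin{cases}\min\{\alpha,\ (1-\alpha)/3\}&m=1,\\ \min\{\alpha/2,\ (1-\alpha)/3\}&m\ge2.\end{cases}$$
Put $\kappa=2\theta\le1/2$ and $q=1/(1-\kappa)$.

Along a line, increments of a value function are controlled by a rescaled copy of that function, evaluated on a random path. We will see that the copy carries little information, and that the path is nearly straight at most scales. The two together cannot match independent random signs at every scale.

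### 5.1 Paths of States

Parametrize a line in $\mathcal S$ parallel to the first axis by $t\in[0,1]$. A *level-$l$ interval* is a half-open dyadic interval of length $2^{-l}$. Derivatives are taken from the right.

**Lemma 6.** *Let $v\in\mathcal F$, $A_*<\infty$, $k\ge1$ and $\Lambda=K^k$. Put $h(y)=\Lambda^{-\alpha}\big(v(\mathrm{proj}_{\mathcal S}(\Lambda y))-v(0)\big)$ and $B=(CA_*)^k$. On each line there are a random weight $w:[0,1)\to[0,B]$ and a random continuous path $g:[0,1]\to\mathcal S$, respectively constant and affine on level-$J$ intervals, such that*
$$\mathbb E\,w(t)=1,\qquad\mathbb E\big[w(t)\,|g'(t')|\big]\le1\qquad\text{for all }t,t'\in[0,1),\tag{3}$$
*and, for all $t,t'\in2^{-J}\mathbb Z\cap[0,1)$,*
$$v(t)-v(t')\le k\Lambda|t-t'|+\mathbb E\big[w(t)\big(h(g(t))-h(g(t'))\big)\big].\tag{4}$$

*Proof.* Each operator $f$ is convex. A subgradient at $Q(x,\cdot)$ is a distribution $\pi(\cdot|x)$ over actions, and
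$$v(x)-v(y)\le\sum_a\pi(a|x)\big(Q(x,a)-Q(y,a)\big).\tag{5}$$
There is a distribution $\pi_0$ with $\pi(a|x)\le CA_*\pi_0(a)$ for all $x,a$. For greedy operators and mean, take $\pi_0$ uniform. For mellowmax, $\pi(a|x)\propto e^{\beta Q(x,a)}$, so $\pi_0=\pi(\cdot|0)$ works by Lemma 1.

Start one trajectory $x_i(t)$ at each point $t\in2^{-J}\mathbb Z\cap[0,1]$ of the line. Drive all trajectories with the same independent actions $a_i\sim\pi_0$. At each step, couple the transitions from neighboring values of $t$ optimally. The gluing lemma (Villani, 2009) permits this simultaneously, because the neighbor relation forms a path.

Put $w^{(i)}(t)=\prod_{r<i}\pi(a_r|x_r(t))/\pi_0(a_r)$. This weight has mean one. Since every action is $K$-Lipschitz, induction gives
$$\mathbb E\big[w^{(i)}(t)\,|x_i(t')-x_i(t'')|\big]\le K^i|t'-t''|$$
for neighbors $t',t''$, and hence for all pairs.

Let $y_i=\mathbb E\big[w^{(i)}(t)\big(v(x_i(t))-v(x_i(t'))\big)\big]$. By (5), $y_i\le K^i|t-t'|+\gamma y_{i+1}$. Iterate $k$ times and use $\gamma^k=\Lambda^{-\alpha}$. Finally, let $w$ be the step extension of $w^{(k)}$, and let $g$ interpolate $x_k/\Lambda$. ∎

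The function $h$ has $\alpha$-Hölder constant $C$, independently of $k$.

Let $w_l(t)$, $Z_l(t)$ and $U_l(t)$ be the averages of $w$, $g'$ and $1+|g'|$ over the level-$l$ interval containing $t$. Let $g_l$ be the piecewise affine interpolation of $g$ at level $l$, so its slope is $Z_l$. We measure bending by
$$\delta_l:=|Z_{l+1}-Z_l|,\qquad z_l:=|Z_l|+\delta_l,\qquad e_l:=\frac{\delta_l}{\sqrt{z_lU_l}},$$
with $0/0=0$. All three are constant on level-$l$ intervals. Since $|Z_l|,\delta_l\le U_l$, we have $z_l\le2U_l$ and $e_l\le1$.

**Lemma 7** (Bending Lemma). *Let $t$ be uniform on $2^{-J}\mathbb Z\cap[0,1)$ and independent of $(w,g)$. For every integer $H\ge1$,*
$$\sum_{l<J}\mathbb E\big[w(t)e_l(t)^2\big]\le CH^2\log(2B)+CJ2^{-H}.$$

*Proof.* Let $\mathcal G_l$ be generated by $(w,g)$ and the level-$l$ interval containing $t$. Then $Z_l$ is a martingale. For $r,r'>0$ define
$$\xi_l=\frac{\delta_l^2}{rr'}\,\mathbf 1\{z_l\le r,\ U_l\le r'\}.$$
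Let $\Phi(y)=|y|^2$ for $|y|\le r$, and $\Phi(y)=2r|y|-r^2$ otherwise. This function is convex, with $0\le\Phi(y)\le2r|y|$ and
$$\mathbb E[\Phi(Z_{l+1})-\Phi(Z_l)\mid\mathcal G_l]\ge rr'\xi_l.$$
Therefore, on the event $\xi_l>0$,
$$\mathbb E\Big[\sum_{i\ge l}\xi_i\,\Big|\,\mathcal G_l\Big]\le\frac{2rU_l}{rr'}\le2.$$

We now use the argument of Khas'minskii (1959). Conditioning on the first positive term gives $\mathbb E\sum\xi_l\le2$. Conditioning successively gives
$$\mathbb E\Big(\sum\xi_l\Big)^i\le i!\;\mathbb E\!\!\sum_{l_1\le\dots\le l_i}\!\!\xi_{l_1}\cdots\xi_{l_i}\le i!\,2^i.$$
So $\mathbb E\exp(\sum\xi_l/4)\le2$. Jensen's inequality under the probability density $w\le B$ yields $\mathbb E[w\sum\xi_l]\le4\log(2B)$.

If $z_l\ge2^{-H}$ and $U_l\le2^H$, then $e_l^2\le4\xi_l$ for one of $O(H^2)$ fixed pairs $(r,r')$ of powers of two. If $z_l<2^{-H}$, then $e_l^2\le2^{-H}$. Finally, (3) gives $\mathbb E[w\mathbf 1\{U_l>2^H\}]\le2^{1-H}$. Summing the three cases proves the lemma. ∎

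For a level-$j$ interval $P$ with left and right halves $P^-,P^+$, and a path $\varphi$, define
$$\Gamma_P(\varphi)=\frac{2^{j\alpha}}{|P|}\Big(\int_{P^-}h\circ\varphi-\int_{P^+}h\circ\varphi\Big).$$

**Lemma 8.** *For every $0\le l<J$,*
$$|\Gamma_P(g_{l+1})-\Gamma_P(g_l)|\le C\,2^{\kappa(j-l)_+}\operatorname{avg}_P\big(U_l^\alpha e_l^\kappa\big).$$

*Proof.* Put $\tilde\delta=2^{(j-l)_+}\delta_l$, and cut $P$ into dyadic pieces of length $\lambda=2^{-\max(j,l)-1}$. On each piece both paths are affine, have speed at most $z_l$, and differ by at most $\lambda\tilde\delta$. So the left side is at most $C\operatorname{avg}_P\tilde\delta^\alpha$.

If $l\ge j$, then $\tilde\delta\le z_l$. If $l<j$, then $z_l$ and $\tilde\delta$ are constant on $P$, and both values of $\Gamma_P$ have size at most $Cz_l^\alpha$. In either case the left side is at most
$$C\operatorname{avg}_P\ z_l^\alpha\min(1,\tilde\delta/z_l)^{\nu}\tag{6}$$
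with $\nu=\alpha$.

When $m=1$, (6) also holds with $\nu=1$. Only pieces with $\tilde\delta\le z_l/4$ need a new argument. On such a piece the two images are intervals of length between $\lambda z_l/2$ and $\lambda z_l$, whose endpoints differ by at most $\lambda\tilde\delta$. Their uniform laws are within $C\tilde\delta/z_l$ in total variation, and $h$ oscillates by at most $C(\lambda z_l)^\alpha$ on their union. This gives the claim.

In every dimension we now have $\kappa\le\nu$ and $\kappa\le2\alpha$. So the integrand in (6) is at most
$$z_l^\alpha(\tilde\delta/z_l)^\kappa=2^{\kappa(j-l)_+}z_l^{\alpha-\kappa/2}U_l^{\kappa/2}e_l^\kappa\le C2^{\kappa(j-l)_+}U_l^\alpha e_l^\kappa.\qquad∎$$

### 5.2 The Lower Bound

> **Theorem 2.** For every operator and every $A$, we have $\Delta\ge cN^\theta/(\log N)^C$.

*Proof.* Since $\Delta\ge1$, we may assume that $N$ is large. Then $J\ge cN$. Set
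$$H=\lceil\theta^{-1}\log_2N\rceil,\qquad k=\lceil2H/\log_2K\rceil,\qquad\mathcal J=\mathbb Z\cap[J/4,J/2].$$
With these choices:

- $2^{-H\alpha}$ and $2^{-H\kappa}$ are at most $1/N$;
- $4^H\le\Lambda\le K4^H$ and $\log(2B)\le CHJ/N$;
- every $j\in\mathcal J$ satisfies $H\le j<J-H$, $\ \Lambda\le2^{j+H}$ and $k\Lambda2^{-j(1-\alpha)}\le1/N$.

**Step 1: a random model error.** Give each half-open dyadic cube of side $2^{-j}$, $j\in\mathcal J$, an independent uniform sign. Let $s$ denote the family of all signs. On each such cube, let $S_j$ equal the sign on the half with smaller first coordinate, and its negative on the other half. On $G^\circ=G\cap[0,1)^m$ define the zero-mass measure
$$\sigma(\{x\})=|G^\circ|^{-1}\sum_{j\in\mathcal J}2^{j\alpha}S_j(x).$$

Let $u_j(x)$ be $2^{j(1-\alpha)}S_j(x)$ times the distance from $x$ to the boundary of its half-cube. This function is bounded by $2^{-j\alpha}$ and is $2^{j(1-\alpha)}$-Lipschitz. So $u=\sum_ju_j$ has $\alpha$-Hölder constant $C$. Cross terms between levels have mean zero, so $\mathbb E\int u\,d\sigma\ge cJ$. Hence
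$$\mathbb E\,W_\alpha(\sigma)\ge cJ.$$

By (2), it suffices to prove $\mathbb ED(\sigma)\le CH^CJN^{-\theta}$. The law of $\sigma$ is symmetric and $0\in\mathcal F$, so $\mathbb ED(\sigma)\le2\mathbb E\sup_v\int v\,d\sigma$. Let $X$ be uniform on $G^\circ$ and independent of $s$. We must show, for any choice of $v\in\mathcal F$ as a function of $s$, that
$$\operatorname{avg}_{j\in\mathcal J}F_j\le CH^CN^{-\theta},\qquad F_j:=2^{j\alpha}\,\mathbb E[S_j(X)v(X)].\tag{7}$$

**Step 2: most scales are regular.** Let $t=X_1$. Given $s$ and the line through $X$, draw $(w,g)$ from Lemma 6, independently of $t$. Write $\mathbb E^*$ for expectation with density $w(t)$, and $\mathbb E^j$ for expectation with density $w_{j-H}(t)$. By (3), neither density changes the law of $(s,X)$.

Let $I$ be the level-$(j-H)$ interval containing $t$. Then $\mathbb E^*$ and $\mathbb E^j$ agree on quantities that depend on $t$ only through $I$.

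Squared Hellinger distance is bounded by KL divergence, so
$$\eta_j:=\mathbb E\big(\sqrt{w_{j+H}}-\sqrt{w_{j-H}}\big)^2\le\mathbb E[w_{j+H}\log w_{j+H}]-\mathbb E[w_{j-H}\log w_{j-H}].$$
The sequence $\mathbb E[w_l\log w_l]$ is nondecreasing and lies in $[0,\log B]$. Hence $\sum_j\eta_j\le2H\log B$. Together with Lemma 7, this shows that
$$a_j:=\frac1N+\eta_j+\sum_{l=j-H}^{j+H-1}\mathbb E[we_l^2]\qquad\text{satisfies}\qquad\operatorname{avg}_ja_j\le\frac{CH^C}N.\tag{8}$$

For $j-H\le l<j+H$, the inequality $w_{j-H}\le2w_{j+H}+2(\sqrt{w_{j+H}}-\sqrt{w_{j-H}})^2$ gives $\mathbb E^je_l^2\le2a_j$. Also $\mathbb E^jU_l\le2$ by (3). Since $\kappa\le2(1-\alpha)/3$, we have $\alpha q+\kappa q/2\le1$. Hölder's inequality therefore gives
$$\big(\mathbb E^j(U_l^\alpha e_l^\kappa)^q\big)^{1/q}\le Ca_j^\theta.\tag{9}$$

**Step 3: freezing the weight.** The interval $I$ contains $2^H$ level-$j$ intervals $P$. On the line through $X$, each inherits the sign $s_P$ of its cube. Let $s^I$ be the vector of these signs, and put
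$$\Psi(\varphi)=2^{-H}\sum_{P\subseteq I}s_P\Gamma_P(\varphi).$$
We claim that
$$F_j\le\mathbb E^*\Psi(g_{j+H})+Ca_j^{(1-\alpha)/2}.\tag{10}$$

Let $t^*=t\pm2^{-j-1}$ be the matching point in the other half of the level-$j$ interval of $t$. Then $F_j=2^{j\alpha}\mathbb E[\mathbf 1\{S_j=1\}(v(t)-v(t^*))]$. Apply (4), whose first term contributes at most $1/N$.

Next, replace $h(g(t))$ by the average $\bar h(t)$ of $h\circ g_{j+H}$ over the level-$(j+H)$ interval of $t$, and do the same at $t^*$. The pointwise error is at most $C(2^{-j-H}U_{j+H})^\alpha$. By (3), this costs $C2^{-H\alpha}\le C/N$.

The factor multiplying $w$ is now constant on level-$(j+H)$ intervals, so $w$ may be replaced by $w_{j+H}$. Moreover, $2^{j\alpha}|\bar h(t)-\bar h(t^*)|\le CU_j^\alpha$. By Hölder's inequality and (3), replacing $w_{j+H}$ by $w_{j-H}$ costs at most
$$C\,\mathbb E\big[|w_{j+H}-w_{j-H}|\,U_j^\alpha\big]\le C\big(\mathbb E|w_{j+H}-w_{j-H}|\big)^{1-\alpha}\le C\eta_j^{(1-\alpha)/2}.$$
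Since $w_{j-H}(t)=w_{j-H}(t^*)$, what remains is $2^{j\alpha}\mathbb E^j[S_j\bar h]=\mathbb E^*\Psi(g_{j+H})$. This proves (10).

**Step 4: the information available about the signs.** In this step all laws are taken under $\mathbb E^*$. Apply the covering theorem to $v-v(0)$ with $\eta=\Lambda2^{-j-H}$. It gives a function $h_j$, determined by $s$, such that
$$\|h-h_j\|_\infty\le2^{-(j+H)\alpha},\qquad\mathrm{Ent}(h_j)\le C2^{(j-H)m}.$$
Let $V_j$ consist of all $h_i$ with $i\le j$ and all signs of levels $i<j$, where $i\in\mathcal J$. After the last level, put $V_{j+1}=s$. Let $Y$ be $g(t)$ rounded to $G$. Since $s^I$ is uniform and independent of $X$,
$$\iota_j:=\mathrm{MI}(s^I;X,V_j,Y)=\mathrm{MI}(s^I;V_j\mid X)+\mathrm{MI}(s^I;Y\mid X,V_j).$$

The level-$j$ signs form $2^{jm-H}$ independent blocks, and $X$ selects one uniformly. By independence, the mutual informations of these blocks with $V_j$ sum to at most that of the whole level. The whole level is independent of coarser signs, so its mutual information with $V_j$ is at most $\sum_{i\le j}\mathrm{Ent}(h_i)\le C2^{(j-H)m}$. Hence the first term is at most $C$.

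The pair $(X,V_{j+1})$ determines $V_j$ and $s^I$. So the second term is at most $\mathrm{Ent}(Y|X,V_j)-\mathrm{Ent}(Y|X,V_{j+1})$. These differences sum to at most $\log n$. Therefore
$$\operatorname{avg}_j\iota_j\le C.\tag{11}$$

For $j-H\le l\le j$, the path $g_l$ is determined on $I$ by its values at $2^{l-j+H}+1$ knots. Round these values to $2^{-j-H}\mathbb Z^m$, and call the result $\hat g_l$. Replacing $(h,g_l)$ by $(h_j,\hat g_l)$ changes each $\Gamma_P$ by at most $C/N$.

By (3), each knot value has expected distance at most $2^{H-j}$ from $g(t)$. In lattice units, its offset from the rounding of $Y$ is an integer vector of mean norm at most $C4^H$. Such a vector has entropy at most $CH$. It follows that
$$2^{-H}\,\mathrm{MI}(s^I;X,h_j,\hat g_l)\le C(\iota_j+H)\,2^{l-j}.\tag{12}$$

**Step 5: chaining.** Write
$$\Psi(g_{j+H})=\Psi(g_{j-H})+\sum_{l=j-H}^{j+H-1}\big(\Psi(g_{l+1})-\Psi(g_l)\big).$$

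For $l\ge j$, Lemma 8 and (9) bound the expected increment by $Ca_j^\theta$.

For $l<j$, apply Lemma 2 to the rounded version of the vector $(\Gamma_P(g_{l+1})-\Gamma_P(g_l))_{P\subseteq I}$. It is a function of $(X,h_j,\hat g_{l+1})$. By Lemma 8, (9) and (12), the expected increment is at most
$$C\big((\iota_j+H)2^{l-j}\big)^\kappa\Big(2^{\kappa(j-l)}a_j^\theta+\frac1N\Big)+\frac CN\le C(\iota_j+H)^\kappa a_j^\theta.$$

For the initial term, $|\Gamma_P(g_{j-H})|\le CU_{j-H}^\alpha$ and $\alpha q\le1$. Lemma 2 and (12) give $\mathbb E^*\Psi(g_{j-H})\le C(\iota_j+H)^\kappa/N$.

Combining these bounds with (10),
$$F_j\le CH(\iota_j+H)^\kappa a_j^\theta+Ca_j^{(1-\alpha)/2}.$$
Average over $j$ using Hölder's inequality, which applies because $\kappa+\theta\le1$. Since $(1-\alpha)/2\ge\theta$, the bounds (8) and (11) yield (7). ∎

The two theorems together answer our question.

> **Corollary.** Suppose that $\gamma K>1$.
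>
> 1. In every dimension, $\Delta$ stays bounded as $n\to\infty$ if and only if the operator is greedy and $A\ge n^{\Omega(1)}$.
> 2. On the whole cube, $D$ is within constant factors of some $W_\rho$ if and only if the operator is greedy and $A=\infty$. In that case $D\asymp W_\alpha$.
> 3. If $m=1$ and $K\ge\gamma^{-4}$, then $\Delta=N^\alpha$ up to factors polynomial in $\log N$.

*Proof.* By Theorems 1 and 2, $\Delta$ is bounded exactly when $N$ is bounded. This gives 1.

An equivalence on the cube restricts to every grid, which gives necessity in 2. For sufficiency, $N=2$ on every grid, so $W_\alpha\le CD$ for all grid measures by (2). These measures are $W_\alpha$-dense, and $D\le CW_\alpha$, so the inequality extends to all measures.

In 3 we have $\alpha\le1/4$, and hence $\theta=\alpha$. ∎

At $\gamma=0.99$, part 3 covers every $K\ge1.05$.

## 6 Conclusion and Future Work

When $\gamma K>1$, the best Wasserstein surrogate for the value-aware loss uses the cost $|x-y|^\alpha$. It is always accurate up to a power of $\log n$. It is accurate up to a constant only for greedy planners with polynomially many actions. Mellowmax at a fixed temperature behaves like mean in this respect.

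Two cases are unresolved. For $m\ge2$ or $\alpha>1/4$, we have only placed the exponent of $N$ between $\theta$ and $\alpha$. At $\gamma K=1$ the natural cost is $t\log(1/t)$ at small distances $t$, and our arguments do not decide whether the equivalence holds.
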